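# Opportunistic Approachability of Nonconvex Sets and Continuous Randomized Responses

Claude

*Autonomous unpublished manuscript*

A set that satisfies Blackwell's dual condition need not be approachable, although its convex hull is. The opportunistic strategies of Bernstein, Mannor, and Shimkin reach the set itself when the opponent's play is asymptotically stationary, provided that a chosen response function is continuous at the limit. We ask which closed sets can be approached against *every* asymptotically stationary play, and give a complete answer. A set has this property if and only if a connected component of responses can be drawn at random, with a law that depends continuously on the opponent's mixed action. This condition lies strictly between approachability and the dual condition. It is necessary already against opponents who fix a convergent sequence of mixed actions in advance, and it is sufficient for all plays whose empirical frequencies converge. The worst-case guarantee of approaching the convex hull can be retained to any accuracy, but not always exactly. We also show that the obstruction disappears, even for general restriction sets, if a convergence rate is known or a positive error is allowed. As an application, we characterize the nonconcave objectives for which no-regret is attainable against asymptotically stationary opponents.

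*Keywords*: Blackwell's approachability; nonconvex targets; opportunistic strategies; continuous selections

*MSC subject classification*: Primary: 91A20; secondary: 54C65

## 1. Introduction.

In Blackwell's approachability problem [2], an agent plays a repeated game with vector rewards $r(a,z)$ and tries to drive the average reward to a closed set $S$. A necessary requirement is the *dual condition*: every mixed action $q$ of the opponent must have a response $p$ with $r(p,q)\in S$. When $S$ is not convex, this condition guarantees only that $\operatorname{conv}(S)$ can be approached.

Bernstein et al. [1] proposed to do better when the opponent turns out to be benign. Their strategies approach $\operatorname{conv}(S)$ in general, and aim at $S$ itself when the play is statistically stationary, meaning that the opponent's mixed actions converge in the Cesàro sense to some $q$. They fix a response function $p^*$ and apply it to calibrated forecasts. This reaches $S$ when $p^*$ is continuous at $q$. At a discontinuity, it is only guaranteed to reach the convex hull of the jump.

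Is this loss caused by the method or by the target set? In other words, *for which sets $S$ does some strategy approach $S$ against every statistically stationary play?* Two examples show that either cause is possible.

**Example 1.** This is the opening example of [1]. Both players have actions $0$ and $1$, with $r(0,0)=2$, $r(1,1)=-2$, and reward $0$ otherwise. The target $S=(-\infty,-1]\cup[1,\infty)$ satisfies the dual condition, and it can be approached against all i.i.d. opponents. Nevertheless, we will see that every strategy fails against some opponent whose actions are independent with convergent laws.

**Example 2.** Let both action sets be $\{2,2e^{2\pi i/3},2e^{4\pi i/3}\}\subset\mathbb C$. Identify a mixed action with its mean, so that mixed actions form a triangle containing the unit disk. Let $r(a,z)=(a,z)$ and $S=\{(p,q):2p^2=q\}$. The responses to $q$ are $\pm\sqrt{q/2}$. Every response function is discontinuous at some $q\ne0$, and there the convex hull of the jump contains $(0,q)\notin S$. Still, we will construct one strategy that approaches $S$ on every statistically stationary play, and $\operatorname{conv}(S)$ on every play.

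In Example 2, the *uniform distribution* on the two responses varies continuously with $q$. In Example 1, no distribution on responses does. This turns out to be the deciding property, once responses in the same connected component are identified. We call the sets that have it *C-sets*.

Our contributions are as follows.

- We prove that a closed set can be approached against all statistically stationary plays if and only if it is a C-set (Theorem 1). The answer is the same for every class of opponents between convergent oblivious ones and arbitrary plays with convergent empirical frequencies.
- We give criteria for the condition. It holds whenever the responses include the fixed points of a continuous family of maps. For semialgebraic targets it reduces to a bounded number of elimination steps (Propositions 1 and 2).
- We show that $\operatorname{conv}(S)$ can be approached at the same time up to any positive error, and exactly when the components of responses are convex (Theorem 2). In general, the two goals may be attainable separately but not together (Proposition 3).
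- We treat opponents restricted to an unknown convex set $Q$. Given either an error tolerance or a convergence rate, one strategy reaches the nonconvex set $S$ for *every* $Q$ for which an agent who knew $Q$ could do so (Theorem 3).

For an unrestricted opponent, Hou [13] and Spinat [24] characterized the approachable closed sets. Later work on targets that adapt to the play has concentrated on convex or convexified targets. Mannor et al. [16] studied such targets in unknown games, and Principato and Stoltz [23] applied the results of [1] to conformal inference. Marinov et al. [18] obtained polynomial rates without calibration, for convex hulls generated by a fixed response function. They also noted that discontinuities of that function obstruct certain finite-time guarantees. To our knowledge, the question above has not been addressed, and the best available results are the sufficient conditions in [1].

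Several of our tools come from other fields. Topological criteria for eventually correct statistical decisions go back to Cover [7] and Dembo and Peres [8]. Brattka and Hertling [5] showed that lower semicontinuous subcorrespondences govern the solvability of multivalued problems from inputs of *known* precision; see also Pauly and Ziegler [21]. Lemmas 1 and 2 below are counterparts for inputs of unknown precision, and Lemma 2 adapts the locking argument of Blum and Blum [3]. The link between lower semicontinuous sections and continuous families of measures is classical in the theory of averaging operators (Ditor [9]). What we add is that these conditions, applied to components of responses, exactly describe what can be achieved in the repeated game.

Section 2 reviews the model. Section 3 states the characterization, and §4 gives the algorithm and the proof. Section 5 deals with guarantees for nonstationary plays. Section 6 applies the results to regret minimization, and §7 concludes.

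## 2. Review of the model.

The agent and the opponent have finite action sets $\mathcal A$ and $\mathcal Z$. The reward $r:\mathcal A\times\mathcal Z\to\mathbb R^\ell$ is extended bilinearly to mixed actions. Let $H$ be the convex hull of the rewards, $\rho$ its diameter, and $L$ a Lipschitz constant of $r$ in each argument. Norms and distances $d$ are Euclidean unless stated otherwise. The target $S\subseteq\mathbb R^\ell$ is closed.

At stage $n$, the players choose mixed actions $p_n$ and $q_n$ as functions of the past pure actions. The pure actions $a_n,z_n$ are then drawn independently and observed. The agent may also use private randomization, which by Kuhn's theorem adds no power. Let $\bar a_n$ and $\bar q_n$ be the empirical distributions of the two players' pure actions, and put
$$\bar R_n=\frac1n\sum_{t\le n}r(a_t,z_t),\qquad \bar r_n=\frac1n\sum_{t\le n}r(p_t,z_t).$$
The strong law for bounded martingale differences gives
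$$\bar R_n-\bar r_n\to0,\qquad \bar q_n-\frac1n\sum_{t\le n}q_t\to0\qquad\text{a.s.}\tag{1}$$
We therefore pass freely between $\bar R_n$ and $\bar r_n$ in almost sure statements.

The set $S$ is *approached* on a play if $d(\bar R_n,S)\to0$. It is *approachable* if some strategy ensures this almost surely against every opponent. It is a *D-set* if
$$P(q)\triangleq\{p\in\Delta(\mathcal A):r(p,q)\in S\}$$
is nonempty for every $q\in\Delta(\mathcal Z)$.

**Definition 1 (Restricted Play [1]).** Let $Q\subseteq\Delta(\mathcal Z)$ be nonempty, compact, and convex. A play is *statistically $Q$-restricted* if $n^{-1}\sum_{t\le n}d(q_t,Q)\to0$. It is *statistically stationary* if this holds for a singleton $Q$.

**Definition 2 (Oblivious Opponent).** An opponent is *oblivious* if $(q_n)$ is a deterministic sequence. It is *convergent oblivious* if this sequence converges.

Convergent oblivious opponents produce statistically stationary plays. By (1), statistical stationarity almost surely implies that $\bar q_n$ converges.

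## 3. Continuous randomized responses.

### 3.1. Components of responses.

The graph $G=\{(q,p):p\in P(q)\}$ is compact. Let
$$X=\{(q,K):K\text{ is a connected component of }P(q)\},$$
and let $X(q)$ be the set of elements of $X$ with first coordinate $q$. Define $\kappa:G\to X$ by $\kappa(q,p)=(q,K)$, where $K$ is the component containing $p$, and give $X$ the quotient topology.

For a continuous map between compact metric spaces, the space of components of its fibers is compact and metrizable. This is part of the monotone-light factorization theorem (Whyburn [25, Chap. VIII]). Applying it to the projection $G\to\Delta(\mathcal Z)$, we may fix a metric $d_X$ on the compact space $X$. For $(y_m,p_m)\in G$,
$$\kappa(y_m,p_m)\to(q,K)\quad\Longleftrightarrow\quad y_m\to q\ \text{ and }\ d(p_m,K)\to0.\tag{2}$$
Indeed, both sides say that all limit points of $(y_m,p_m)$ lie in $\{q\}\times K$.

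**Definition 3 (C-Sets).** A *randomized response* assigns to each $q\in\Delta(\mathcal Z)$ a Borel probability measure $\mu_q$ on $X$ with $\mu_q(X(q))=1$. The set $S$ is a *C-set* if it has a randomized response that is weakly continuous in $q$.

In particular, $S$ is a C-set if there are probability measures on the sets $P(q)$ that vary continuously with $q$, as in Example 2.

### 3.2. The characterization.

A correspondence $\Phi$ from $\Delta(\mathcal Z)$ to a metric space is *lower semicontinuous* (l.s.c.) if, whenever $x\in\Phi(q)$, the distance from $x$ to $\Phi(y)$ tends to $0$ as $y\to q$. The distance to the empty set is infinite.

**Theorem 1.** *For a closed set $S$, the following are equivalent.*

(i) *Some strategy approaches $S$ almost surely against every convergent oblivious opponent.*

(ii) *$S$ is a C-set.*

(iii) *There is an l.s.c. correspondence $\Phi$ with $\emptyset\ne\Phi(q)\subseteq X(q)$ for all $q$.*

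(iv) *Some strategy, depending only on the opponent's past actions, ensures $d(\bar r_n,S)\to0$ along every sequence $(z_n)$ for which $\bar q_n$ converges.*

*Consequently, one strategy can approach $S$ on all statistically stationary plays, almost surely, if and only if $S$ is a C-set.*

The proof is given in §4.

**Corollary 1.** *Every approachable set is a C-set, and every C-set is a D-set. Neither converse holds.*

*Proof.* The first claim is the implication (i)⇒(ii), and the second follows from Definition 3. Example 3 and Proposition 3 below refute the converses. □

### 3.3. Checking the condition.

**Proposition 1.** (a) *If every $P(q)$ is nonempty and connected, then $S$ is a C-set.*

(b) *Let $S$ be a union of finitely many disjoint closed convex sets $S_i$, and let $D_i=\{q:r(p,q)\in S_i\text{ for some }p\}$. Then $S$ is a C-set if and only if the interiors of the $D_i$, relative to $\Delta(\mathcal Z)$, cover $\Delta(\mathcal Z)$.*

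(c) *Let $f:\Delta(\mathcal A)\times\Delta(\mathcal Z)\to\Delta(\mathcal A)$ be continuous, and suppose that $f(p,q)=p$ implies $p\in P(q)$. Then $S$ is a C-set.*

*Proof.* In (a), the projection $X\to\Delta(\mathcal Z)$ is a continuous bijection of compact metric spaces, so its inverse is continuous.

In (b), the components of $P(q)$ are the nonempty sets $\{p:r(p,q)\in S_i\}$. Thus $X$ splits into clopen parts $X_i$ that project homeomorphically onto the $D_i$. Given a continuous randomized response, the functions $q\mapsto\mu_q(X_i)$ are continuous, vanish off $D_i$, and sum to one. Hence the interiors cover. Conversely, if they cover, let $\Phi(q)$ consist of the points of $X_i$ over $q$ for which $q$ is interior to $D_i$. This correspondence satisfies (iii).

Part (c) is proved in Appendix A. □

**Example 3 (Example 1 continued).** Let $p$ and $q$ be the probabilities of action $0$. Then $r(p,q)=2(p+q-1)$, and the two sets $D_i$ are $[0,\frac12]$ and $[\frac12,1]$. They cover $[0,1]$, but their interiors do not. Hence $S$ is a D-set and not a C-set.

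More generally, one can look for the correspondence in (iii) by repeatedly removing the components at which lower semicontinuity fails. This is the derived mapping construction of Brown [6]. Put $\Phi_0(q)=X(q)$ and
$$\Phi_{k+1}(q)=\{x\in\Phi_k(q):d_X(x,\Phi_k(y))\to0\text{ as }y\to q\}.$$

**Proposition 2.** *A closed semialgebraic set $S$ is a C-set if and only if $\Phi_{|\mathcal Z|-1}(q)\neq\emptyset$ for every $q$.*

The proof is in Appendix A.

## 4. Tracking-based approachability.

The algorithm has two parts. The first turns convergent estimates of the opponent's mixed action into a convergent sequence of components. The second moves the agent's action between these components so slowly that the average reward stays near $S$.

### 4.1. Tracking a component.

**Lemma 1.** *Assume (iii). There is a rule that assigns to each finite sequence $(y_1,\dots,y_m)$ in $\Delta(\mathcal Z)$ a function $g_m:\Delta(\mathcal Z)\to X$, with $g_m(y)\in X(y)$, such that the following holds. If $y_m\to q$, then there is $x\in X(q)$ such that $g_m(y'_m)\to x$ for every sequence $y'_m\to q$.*

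*Proof.* A *node of depth $j$* is a triple $v=(c_v,x_v,\delta_v)$, with $c_v\in\Delta(\mathcal Z)$, $x_v\in\Phi(c_v)$, and $\delta_v>0$, such that
$$d_X(x_v,\Phi(y))<2^{-j}\quad\text{whenever }\|y-c_v\|\le3\delta_v.\tag{3}$$
By lower semicontinuity, any $c$ and $x\in\Phi(c)$ can be completed to a node of any depth. Say that $v$ *covers* $y$ if $\|y-c_v\|<\delta_v$, and that $v$ *tolerates* $y$ if $\|y-c_v\|\le2\delta_v$.

Choose finitely many nodes of depth $1$ that together cover $\Delta(\mathcal Z)$. For each chosen node $v$ of depth $j$, choose finitely many children $w$ of depth $j+1$, with $d_X(x_w,x_v)<2^{-j}$, that together cover all points tolerated by $v$. This is possible by (3) and compactness.

The rule stores a branch of this tree, initially empty. On receiving $y_m$, it keeps the longest initial part of the branch all of whose nodes tolerate $y_m$, and discards the rest. It then extends the branch to $(v_1,\dots,v_m)$ by nodes that cover $y_m$.

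To define $g_m(y)$, take the largest $j\le m$ with $\|y-c_{v_j}\|\le3\delta_{v_j}$, and choose $g_m(y)\in\Phi(y)$ within $2^{-j}$ of $x_{v_j}$. If there is no such $j$, choose any point of $\Phi(y)$.

Let $y_m\to q$. We show by induction on $j$ that the node of depth $j$ is discarded only finitely often. Once its ancestors are permanent, this node ranges over a finite set, whose radii are at least some $\delta>0$. If it is installed at time $m$ and discarded at time $m'$, then it covers $y_m$ and does not tolerate $y_{m'}$. Hence $\|y_{m'}-y_m\|>\delta$, which is impossible for large $m$.

Let $(v_j^*)$ be the limiting branch. The points $x_{v_j^*}$ form a Cauchy sequence, with limit $x$. Fix $i$. The node $v_i^*$ tolerates $q$, so $\|y'_m-c_{v_i^*}\|\le3\delta_{v_i^*}$ for large $m$. The index $j$ used for $g_m(y'_m)$ is then at least $i$, and
$$d_X(g_m(y'_m),x_{v_i^*})\le\sum_{k=i}^{j}2^{-k}\le2^{1-i}.$$
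Thus $g_m(y'_m)\to x$. Since $g_m(y'_m)\in X(y'_m)$, we have $x\in X(q)$. □

### 4.2. The tracking algorithm.

For $k\ge0$, *block $k$* consists of the stages $2^k<n\le2^{k+1}$. A *chain* is a sequence $u_0,\dots,u_J$ in $\Delta(\mathcal A)$ with $J\ge1$. Its *cost at $y$* is
$$\max_{1\le i\le J}\ \max\{\|u_i-u_{i-1}\|,\ d(r(u_i,y),S)\}.$$

The agent plays an arbitrary $b_0\in\Delta(\mathcal A)$ at stage 1, and then proceeds in phases $m=1,2,\dots$ as follows.

1. Let $y_m$ be the current empirical distribution of the opponent's actions. Obtain $g_m$ from Lemma 1, and choose $b_m\in P(y_m)$ with $\kappa(y_m,b_m)=g_m(y_m)$.
2. Choose a chain $b_{m-1}=u_0,\dots,u_J=b_m$ whose cost at $y_m$ is within $1/m$ of the infimum over all such chains.
3. Play $u_1,\dots,u_J$ in the next $J$ blocks, one mixed action per block.

We write $u^k$ for the mixed action played in block $k$.

### 4.3. Proofs.

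Necessity rests on a converse to Lemma 1.

**Lemma 2.** *Let $\nu$ map nonempty finite sequences in $\Delta(\mathcal Z)$ to a metric space. Suppose that $\nu(\sigma)\triangleq\lim_n\nu(q_1,\dots,q_n)$ exists for every convergent sequence $\sigma=(q_n)$. Then there is an l.s.c. correspondence $\Psi$ with*
$$\emptyset\ne\Psi(q)\subseteq\{\nu(\sigma):\sigma\text{ converges to }q\}.$$

*Proof.* A *$(q,\delta)$-extension* of a finite sequence $w$ is obtained by appending terms at distance less than $\delta$ from $q$. Call $w$ *$(q,\delta,\epsilon)$-locked* if $\nu(w')$ is within $\epsilon$ of $\nu(w)$ for all its finite $(q,\delta)$-extensions $w'$. The same bound then holds for its convergent infinite $(q,\delta)$-extensions.

Given $w,q,\delta_0$, and $\epsilon$, we claim that some strictly longer finite $(q,\delta_0)$-extension of $w$ is $(q,\delta,\epsilon)$-locked for some $\delta\in(0,\delta_0/2]$. Suppose not. Start from $w_0=(w,q)$, and choose a finite $(q,2^{-k-1}\delta_0)$-extension $w_{k+1}$ of $w_k$ that moves $\nu$ by more than $\epsilon$. The union of the $w_k$ converges to $q$, but $\nu$ does not converge along it. This contradiction proves the claim.

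Call a sequence $\sigma\to q$ *stable* if, for every $\epsilon>0$, there is $\delta>0$ such that $\sigma$ is a $(q,\delta)$-extension of a $(q,\delta,\epsilon)$-locked prefix. Apply the claim repeatedly with $\epsilon=1,\frac12,\frac13,\dots$, using each radius $\delta$ as the next $\delta_0$. This shows that, for all $w,q,\delta_0$, some $(q,\delta_0)$-extension of $w$ is a stable sequence converging to $q$.

Let $\Psi(q)=\{\nu(\sigma):\sigma\to q\text{ is stable}\}$, which is therefore nonempty. Fix a stable $\sigma\to q$ and $\epsilon>0$, with corresponding radius $\delta$ and prefix $w$. If $\|y-q\|<\delta$, there is a stable $\sigma'\to y$ that is a $(y,\delta-\|y-q\|)$-extension of $w$. Both $\sigma$ and $\sigma'$ are $(q,\delta)$-extensions of $w$, so $\nu(\sigma')$ is within $2\epsilon$ of $\nu(\sigma)$. Hence $\Psi$ is l.s.c. □

*Proof of Theorem 1.* (i)⇒(ii). Fix a strategy as in (i) and an oblivious opponent $\sigma=(q_n)$ with $q_n\to q$. The differences $r(a_t,z_t)-r(a_t,q_t)$ are martingale differences, so
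$$\bar R_n-r(\bar a_n,q)\to0\quad\text{a.s.}$$
Thus, almost surely, every limit point of $\bar a_n$ lies in $P(q)$. In particular, $G\ne\emptyset$. A bounded sequence whose increments tend to zero has a connected set of limit points. Hence $d(\bar a_n,K)\to0$ for a single, random component $K$ of $P(q)$.

Fix a map $\varphi$ that sends each point of $\Delta(\mathcal Z)\times\Delta(\mathcal A)$ to a nearest point of $G$, and let
$$\xi_n=\kappa(\varphi(q_n,\bar a_n)).$$
This random variable takes finitely many values, and its law $\nu(q_1,\dots,q_n)$ depends only on the first $n$ terms of $\sigma$. By (2), $\xi_n\to(q,K)$ almost surely. The laws therefore converge weakly to a measure concentrated on $X(q)$.

The space $\Delta(X)$ of probability measures is affinely homeomorphic to a compact convex subset of $\ell_2$. One such embedding is $\mu\mapsto(2^{-i}\int f_i\,d\mu)_i$, where $(f_i)$ is dense in the unit ball of $C(X)$. Lemma 2 gives an l.s.c. correspondence $\Psi$ into this set.

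We now use two results of Michael [19]. Taking closed convex hulls preserves lower semicontinuity. Also, an l.s.c. correspondence from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Hence there is a continuous selection $\mu_q\in\overline{\operatorname{conv}}\,\Psi(q)$. The measures concentrated on $X(q)$ form a closed convex set, so $\mu_q(X(q))=1$.

(ii)⇒(iii). Let $\Phi(q)$ be the support of $\mu_q$. If an open set $W$ meets $\Phi(q)$, then
$$\liminf_{y\to q}\mu_y(W)\ge\mu_q(W)>0.$$
So $W$ meets $\Phi(y)$ for all $y$ near $q$.

(iii)⇒(iv). Use the tracking algorithm, and suppose that $\bar q_n\to q$. Then $y_m\to q$. By Lemma 1 and (2), $d(b_m,K)\to0$ for some component $K$ of $P(q)$.

Since $K$ is connected, any two of its points are joined by chains in $K$ with arbitrarily small steps. Moreover, $d(r(u,y_m),S)\le L\|y_m-q\|$ for $u\in K$. Join the points of $K$ nearest to $b_{m-1}$ and $b_m$ in this way, and attach $b_{m-1}$ and $b_m$ at the ends. This produces chains whose costs tend to zero. The costs of the chosen chains then tend to zero as well, so
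$$\|u^{k+1}-u^k\|\to0,\qquad d(r(u^k,q),S)\to0.\tag{4}$$

For $n$ in block $k$ and any $i\le k$,
$$\frac1n\sum_{t\le n}\|p_t-u^k\|\le\sqrt2\,2^{-i}+\max_{k-i\le j\le k}\|u^j-u^k\|.$$
Let $n\to\infty$ and then $i\to\infty$. By (4), the left side tends to zero, and hence $\bar r_n-r(u^k,\bar q_n)\to0$. The second part of (4) gives $d(\bar r_n,S)\to0$.

Finally, (iv)⇒(i) and the last assertion of the theorem follow from (1). □

## 5. Guarantees beyond stationary play.

### 5.1. Keeping the worst-case guarantee.

An opportunistic strategy should also protect the agent when the play is not stationary. For compact convex $Q$, let
$$F(Q)=\operatorname{conv}\{r(p,q):q\in Q,\ p\in P(q)\}\subseteq\operatorname{conv}(S).$$
This is the analogue, for the correspondence $P$, of the closed convex image in [1].

**Theorem 2.** *Let $S$ be a C-set. In each of the following cases there is a strategy that, almost surely against every opponent, approaches $S$ whenever the play is statistically stationary and also has the stated property.*

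(a) *For any prescribed $\eta>0$: $\limsup_n d(\bar R_n,\operatorname{conv}(S))\le\eta$.*

(b) *If all components of all the sets $P(q)$ are convex: $F(Q)$ is approached for every $Q$ such that the play is statistically $Q$-restricted. In particular, $\operatorname{conv}(S)$ is always approached.*

Part (b) covers all C-sets whose own components are convex, and so all scalar ones. It also covers Example 2.

As in [22] and [1], we respond to calibrated forecasts, but we let the response function change between blocks. There is a randomized forecaster, with forecasts $y_t$ in a countable subset of $\Delta(\mathcal Z)$, such that against every opponent
$$E_n\triangleq\sum_y\Big\|\sum_{t\le n}\mathbb I\{y_t=y\}(\mathbf 1(z_t)-y)\Big\|_1=o(n)\quad\text{a.s.}$$
Here $\mathbf 1(z)$ is the point mass at $z$; see Foster and Vohra [10] and Mannor and Stoltz [15]. Part (b) of the next lemma is Lemma 6 of [1]. We include a proof because we need it for all $Q$ at once.

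**Lemma 3.** *Suppose that $p_t=f_k(y_t)$ throughout block $k$, where $f_k$ is chosen at the start of that block. Almost surely:*

(a) $\bar r_n-n^{-1}\sum_{t\le n}r(p_t,y_t)\to0$;

(b) *$n^{-1}\sum_{t\le n}d(y_t,Q)\to0$ for every $Q$ such that the play is statistically $Q$-restricted.*

*Proof.* (a) Let $M=\max_{a,z}\|r(a,z)\|$. For $n'$ in block $k$, grouping the stages by forecast gives
$$\Big\|\sum_{2^k<t\le n'}\big(r(p_t,z_t)-r(p_t,y_t)\big)\Big\|\le M(E_{2^k}+E_{n'}).$$
The sum of these bounds over the blocks up to stage $n$ is $o(n)$.

(b) For a rational vector $w$ and a rational number $c$, let $I_t=\mathbb I\{\langle w,y_t\rangle>c\}$. Calibration and the martingale strong law give
$$\frac1n\sum_{t\le n}I_t\langle w,y_t-q_t\rangle\to0$$
almost surely, for all these pairs $(w,c)$ at once. If $\max_{q\in Q}\langle w,q\rangle=c-\beta$ with $\beta>0$, the summand is at least $\beta I_t-\|w\|d(q_t,Q)$. Hence the stages with $I_t=1$ have density zero. For each $\epsilon>0$, finitely many such half-spaces cover the compact set $\{y\in\Delta(\mathcal Z):d(y,Q)\ge\epsilon\}$. □

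*Proof of Theorem 2.* (a) Compute the actions $u^k$ of the tracking algorithm from the opponent's actions. Let $f_k(y)=u^k$ if $d(r(u^k,y),S)\le\eta$, and otherwise let $f_k(y)$ be any point of $P(y)$. Every $r(p_t,y_t)$ is then within $\eta$ of $S$, so Lemma 3(a) gives the worst-case bound.

On a statistically $\{q\}$-restricted play, (4) and Lemma 3(b) show that $p_t$ equals the tracking action outside a set of stages of density zero. Hence $S$ is approached, by Theorem 1.

(b) Feed $\bar q_2,\bar q_4,\dots,\bar q_{2^k}$ to the rule of Lemma 1. Choose $f_k(y)\in P(y)$ with $\kappa(y,f_k(y))=g_k(y)$. Since $G$ is compact, $d(r(p,y),F(Q))\to0$ uniformly over $(y,p)\in G$ as $d(y,Q)\to0$. Lemma 3 and the convexity of $F(Q)$ now show that $F(Q)$ is approached on $Q$-restricted plays.

Suppose that the play is $\{q\}$-restricted. By Lemma 1 and (2), there is a component $K$ of $P(q)$ such that $d(f_k(y),K)\to0$ as $k\to\infty$ and $y\to q$ jointly. By Lemma 3(b), the average distance from $r(p_t,y_t)$ to the set $r(K,q)$ tends to zero. This set is convex and contained in $S$, so Lemma 3(a) completes the proof. □

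The error $\eta$ in part (a) cannot be removed.

**Proposition 3.** *There is a C-set $S$ for which no strategy both approaches $\operatorname{conv}(S)$ almost surely against all oblivious opponents and approaches $S$ almost surely against all convergent oblivious ones.*

*Proof.* Let $\mathcal A=\{1,0,-1\}$, $\mathcal Z=\{1,-1\}$, and
$$r(a,z)=\big(az,\ z,\ \mathbb I\{a=1\},\ \mathbb I\{a=-1\}\big),\qquad S=\{(v,m,\alpha,\beta):v\ge|m|,\ \alpha\beta=0\}.$$
Identify $q$ with its mean $m$. If $m\ne0$, the only response is the pure action $\operatorname{sign}(m)$. If $m=0$, the responses form two adjacent edges of $\Delta(\mathcal A)$. Thus $S$ is a C-set by Proposition 1(a).

Write $\bar R_n=(\bar v_n,\bar m_n,\bar\alpha_n,\bar\beta_n)$. Suppose that a strategy approaches $\operatorname{conv}(S)$ against all oblivious opponents. Against any such opponent, with means $m_t$, almost surely
$$\frac1n\sum_{t\le n}a_tm_t\ge\Big|\frac1n\sum_{t\le n}m_t\Big|-o(1).\tag{5}$$

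Fix a finite sequence of means and $\theta\in(0,1)$, and let $n_i=i!$. Continue the sequence with $m_t=-\theta$ when $n_i<t\le2n_i$ for some $i$, and with $m_t=\theta/4$ otherwise.

At $n=n_i$, all but a vanishing fraction of the means so far equal $\theta/4$. So (5) forces $\bar\alpha_{n_i}\to1$, and hence $\bar\alpha_{2n_i}\ge\frac12-o(1)$. At $n=2n_i$, the right side of (5) is $3\theta/8-o(1)$, while the left side is at most $\theta/8+\theta\bar\beta_{2n_i}+o(1)$. Hence $\bar\beta_{2n_i}\ge\frac14-o(1)$.

It follows that every finite sequence has a longer finite extension, with new terms $|m_t|\le\theta$, at the end of which $\bar\alpha_n\bar\beta_n\ge1/10$ with probability at least $1-\theta$. Apply this successively with $\theta=2^{-1},2^{-2},\dots$. The resulting oblivious opponent has $m_t\to0$. By the Borel–Cantelli lemma, $\bar\alpha_n\bar\beta_n\ge1/10$ infinitely often almost surely, so $S$ is not approached. □

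### 5.2. General restriction sets.

The obstruction in Theorem 1 arises from demanding exact convergence without knowing how fast the opponent settles. We now show that it vanishes if either feature is removed, and that this holds beyond singletons. The strategies in this subsection come with no worst-case guarantee.

Call a nonempty compact convex $Q\subseteq\Delta(\mathcal Z)$ *favorable* if some strategy, which may depend on $Q$, approaches $S$ almost surely against every opponent whose mixed actions all lie in $Q$.

**Theorem 3.** *Let $S$ be any closed set.*

(a) *For every $\eta>0$, there is a strategy such that, almost surely, $\limsup_n d(\bar R_n,S)\le\eta$ whenever the play is statistically $Q$-restricted for some favorable $Q$.*

(b) *For every positive sequence $\epsilon_n\to0$, there is a strategy that, almost surely, approaches $S$ whenever $n^{-1}\sum_{t\le n}d(q_t,Q)=O(\epsilon_n)$ for some favorable $Q$.*

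For a D-set, all singletons are favorable. So every D-set can be approached against all i.i.d. opponents, and all its closed $\eta$-neighborhoods are C-sets. In Example 1, every positive accuracy is therefore attainable against statistically stationary play, while exact convergence is not.

The proof combines Blackwell's strategy with identification by enumeration (Gold [11]). A nonempty compact $B\subseteq H$ is a *B-set for $Q$* if, for every $x\in H$, there are a nearest point $b\in B$ to $x$ and a mixed action $p$ with
$$\langle r(p,q)-b,\ x-b\rangle\le0\quad\text{for all }q\in Q.\tag{6}$$
This property is preserved under Hausdorff limits of $(Q,B)$, as one sees by taking limit points of $b$ and $p$. The set $\mathcal P$ of all such pairs with $B\subseteq S$ is therefore compact. The next lemma is a version of the necessity theorem of [13, 24], and is proved in Appendix B.

**Lemma 4.** *If $Q$ is favorable, then $(Q,B)\in\mathcal P$ for some $B$.*

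*Proof of Theorem 3.* We may assume that $\mathcal P\ne\emptyset$. To *use* a pair $(Q,B)$ in block $k$, divide the block into $N$ subblocks of length $\tau=2^k/N$, where $N\le k$ is a power of two. In each subblock, play the action $p$ from (6), with $x$ equal to $\bar r_n$ at the start of the subblock. Play in the first few blocks is arbitrary.

Let $e_k(Q)$ be the largest distance from $Q$ of the opponent's empirical distribution in a subblock of block $k$. Expanding the square and using (6), we have for a subblock that starts after stage $n$
$$(n+\tau)^2d(\bar r_{n+\tau},B)^2\le n^2d(\bar r_n,B)^2+\tau^2\rho^2+2n\tau\rho Le_k(Q).$$
Summing shows that, at the end $n$ of any subblock,
$$n^2d(\bar r_n,B)^2\le4^k\big[d(\bar r_{2^k},B)^2+\rho^2/N+4\rho Le_k(Q)\big].$$
Within a subblock, $\bar r_n$ moves by at most $\rho/N$. Thus, for all $n$ in block $k$,
$$d(\bar r_{2^{k+1}},B)\le\tfrac12d(\bar r_{2^k},B)+\gamma_k,\qquad d(\bar r_n,B)\le d(\bar r_{2^k},B)+\gamma_k,\tag{7}$$
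where $\gamma_k=C\big(N^{-1/2}+e_k(Q)^{1/2}\big)$ and $C$ depends only on $r$.

Subblocks have length at least $2^k/k$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely for all large $k$, each subblock's empirical distribution is within $1/k$ of the average of $q_t$ over that subblock. Then, for every convex $Q$,
$$e_k(Q)\le\frac N{2^k}\sum_{t\le2^{k+1}}d(q_t,Q)+\frac1k.\tag{8}$$

(a) Fix $N$ and $\delta>0$ with $3C(N^{-1/2}+\delta^{1/2})\le\eta$, and take a finite $\delta/2$-net in $\mathcal P$. Use a pair $(Q',B')$ of the net until a block has $e_k(Q')>\delta$, and then pass to the next pair in cyclic order.

If the play is restricted to a favorable set, Lemma 4 and (8) show that some pair of the net eventually passes every test. So the agent settles on a pair, and that pair passes all later tests. Now (7) gives $\limsup_n d(\bar r_n,S)\le\eta$.

(b) Use $N=N_k\le k$ in block $k$, where $N_k\to\infty$ and $N_k\epsilon_{2^{k+1}}\to0$. Let $\delta_k=(N_k\epsilon_{2^{k+1}}+1/k)^{1/2}$.

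Maintain a compact set $\mathcal P_k$ of candidates, initially $\mathcal P$. After block $k$, delete the pairs $(Q',B')$ with $e_k(Q')>\delta_k$. If none remain, reset the candidates to $\mathcal P$. Fix a continuous map $\psi$ from the Cantor set in $[0,1]$ onto $\mathcal P$, and use in block $k$ the pair
$$(Q_k,B_k)=\psi\big(\min\psi^{-1}(\mathcal P_k)\big).$$

Under the hypothesis, Lemma 4 and (8) provide a pair that passes all but finitely many tests. Hence there are finitely many resets. After the last one, the sets $\mathcal P_k$ decrease, so the minima increase. Therefore $(Q_k,B_k)$ converges to a pair $(Q_*,B_*)$ that belongs to all these sets.

It follows that $e_k(Q_*)\le\delta_k$ for large $k$, and so $e_k(Q_k)\to0$. The inequalities (7) then hold with $B_*$ in place of $B_k$ and with errors tending to zero. Thus $d(\bar r_n,B_*)\to0$, and $B_*\subseteq S$. □

## 6. Regret minimization with nonconcave objectives.

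Suppose that the agent evaluates its average reward by a continuous function $U:\mathbb R^\ell\to\mathbb R$. The best value in hindsight against $q$ is $U^*(q)=\max_pU(r(p,q))$. The agent has *no regret* on a play if
$$\limsup_n\big(U^*(\bar q_n)-U(\bar R_n)\big)\le0.$$
For continuously differentiable $U$, say that it has *no first-order regret* if
$$\limsup_n\ \max_p\big\langle\nabla U(\bar R_n),\ r(p,\bar q_n)-\bar R_n\big\rangle\le0.$$

**Corollary 2.** (a) *Some strategy has no regret, almost surely, on all statistically stationary plays if and only if the components of $\arg\max_pU(r(p,q))$ admit a continuous randomized selection in the sense of Definition 3. This holds for every quasiconcave $U$. It fails for $U(x)=x^2$ in the game of Example 1.*

(b) *For every continuously differentiable $U$, some strategy has no first-order regret, almost surely, on all plays for which $\bar q_n$ converges.*

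*Proof.* Use the extended reward $(r(a,z),\mathbf 1(z))$.

(a) By continuity and compactness, no regret is equivalent to approaching $\{(x,q):U(x)\ge U^*(q)\}$. For this target, $P(q)$ is the set of maximizers, and Theorem 1 applies. For quasiconcave $U$, these sets are convex, so Proposition 1(a) applies.

In the example, $P(q)\subseteq\{0,1\}$ for all $q$, with $P(q)=\{0\}$ for $q<\frac12$ and $P(q)=\{1\}$ for $q>\frac12$. The mass assigned to the clopen part $\{p=0\}$ of $X$ cannot be continuous at $\frac12$.

(b) Take the target
$$\{(x,q):\langle\nabla U(x),r(p,q)-x\rangle\le0\text{ for all }p\}.$$
Its responses to $q$ are the fixed points of $p\mapsto\Pi\big(p+\nabla_pU(r(p,q))\big)$, where $\Pi$ is the projection onto $\Delta(\mathcal A)$. Apply Proposition 1(c) and Theorem 1. □

In the constrained regret problem of Mannor et al. [17], the sets $P(q)$ are also convex. This explains why continuity of the response could be dispensed with for that problem in [1, Lemma 11]. Corollary 2(a) shows that the same conclusion can fail for a smooth objective in a $2\times2$ game.

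## 7. Conclusion and future work.

We have characterized the closed sets that can be approached against every asymptotically stationary opponent. The condition asks for continuity of the response in distribution, with responses in the same connected component treated as equivalent. Our strategies are existence constructions, and we make no claim about their computational cost.

Two questions remain open. First, Theorem 2 and Proposition 3 do not characterize the C-sets for which the exact worst-case guarantee can be kept. Second, for restriction sets other than singletons, we do not know an exact condition when neither a tolerance nor a rate is given.

## Appendix A. Proofs of Propositions 1(c) and 2.

*Proof of Proposition 1(c).* The argument follows the theory of essential components of Kinoshita [14] and O'Neill [20]. We use the fixed point index of a continuous self-map of the simplex on a relatively open set with no fixed points on its boundary. This index is additive, satisfies excision, is invariant under homotopies without boundary fixed points, and equals $1$ on the whole simplex (Granas and Dugundji [12]).

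For a clopen subset $E$ of $P(q)$, choose a relatively open $W\supseteq E$ in $\Delta(\mathcal A)$ with $\overline W\cap P(q)=E$. Let $\iota_q(E)$ be the index of $f(\cdot,q)$ on $W$. This is well defined and additive, and $\iota_q(P(q))=1$. Let $\Phi(q)$ consist of those $(q,K)$ for which every neighborhood of $K$ contains a clopen $E\subseteq P(q)$ with $\iota_q(E)\ne0$.

Every clopen $E$ of nonzero index contains such a component. To see this, recall that a component of a compact metric space has arbitrarily small clopen neighborhoods. If no component in $E$ qualified, finitely many clopen sets, all of whose clopen subsets have index zero, would cover $E$. Making them disjoint would give $\iota_q(E)=0$. In particular, $\Phi(q)\neq\emptyset$.

Let $(q,K)\in\Phi(q)$ and $\epsilon>0$. Choose $E$ of nonzero index, and a corresponding $W$, inside the $\epsilon$-neighborhood of $K$. Since $G$ is closed, $P(y)$ misses $\partial W$ for all $y$ in a ball around $q$. By homotopy invariance, the clopen set $W\cap P(y)$ has nonzero index for these $y$. It therefore contains a component from $\Phi(y)$, and this component is within $\epsilon$ of $K$. By (2), $\Phi$ is l.s.c., so Theorem 1 applies. □

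*Proof of Proposition 2.* We use standard facts from Bochnak et al. [4]. By Hardt's theorem, if $Y\subseteq V\times\mathbb R^m$ and $V$ are semialgebraic, then $V$ has a finite semialgebraic partition such that, over each piece $M$, the set $Y$ is a product of $M$ with a fixed fiber, up to a fiber-preserving semialgebraic homeomorphism. Also, $\dim(\overline M\setminus M)<\dim M=\dim\overline M$ for nonempty semialgebraic $M$.

A semialgebraic set has finitely many components, each semialgebraic. By Hardt's theorem, the relation "$p$ and $p'$ lie in the same component of $P(q)$" is therefore semialgebraic. By (2), induction, and the Tarski–Seidenberg theorem, so are the sets
$$G_k=\{(q,p)\in G:\kappa(q,p)\in\Phi_k(q)\}.$$

Let $T_0=\Delta(\mathcal Z)$, and let $T_k=\{q:\Phi_k(q)\ne\Phi_{k-1}(q)\}$ for $k\ge1$. Partition $\overline{T_k}$ into pieces over which $G_k$ is a product.

Take $x\in\Phi_k(q)$ and let $y\to q$. If $y\notin\overline{T_k}$, then $k\geq1$ and $\Phi_k(y)=\Phi_{k-1}(y)$. Along such $y$, we have $d_X(x,\Phi_k(y))\to0$ by the definition of $\Phi_k(q)$. Along $y$ in the same piece as $q$, the product structure gives the same conclusion.

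Hence $q$ can belong to $T_{k+1}$ only if $q\in\overline M\setminus M$ for some piece $M$. The dimension of $T_k$ thus drops at each step until $T_k$ is empty. So $T_{|\mathcal Z|}=\emptyset$, which means that $\Phi_{|\mathcal Z|-1}$ is l.s.c.

By induction, every correspondence as in Theorem 1(iii) is contained in every $\Phi_k$. Such a correspondence therefore exists exactly when $\Phi_{|\mathcal Z|-1}$ has nonempty values. □

## Appendix B. Proof of Lemma 4.

Fix a strategy showing that $Q$ is favorable, and let $\epsilon>0$. For a history $h$ of length $|h|$, let $\bar R(h)$ be its average reward. Let $V(h)$ be the supremum, over continuations of the opponent with mixed actions in $Q$, of the probability that $d(\bar R_n,S)>\epsilon$ for some $n\ge|h|$.

There are histories $h_j$ with $|h_j|\to\infty$ and $V(h_j)\to0$. Otherwise, $V>c>0$ on all long histories. From each of them, the opponent could then cause such a deviation within a finite time with probability greater than $c$. Repeating this would produce infinitely many deviations almost surely, contrary to the choice of strategy.

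Let $B_\epsilon$ be the set of limit points of $\bar R(h_j)$ over all such sequences. It is nonempty, and it is closed by a diagonal argument. It lies within $\epsilon$ of $S$, because $V(h)=1$ whenever $d(\bar R(h),S)>\epsilon$.

We claim that $B_\epsilon$ is a B-set for $Q$. Let $x\in H$, and let $b\in B_\epsilon$ be nearest to $x$. If no $p$ satisfies (6), the minimax theorem gives $q\in Q$ and $c>0$ with
$$\langle r(a,q)-b,\ x-b\rangle\ge c\quad\text{for all }a\in\mathcal A.$$

Take $h_j$ as above with $\bar R(h_j)\to b$, and fix $\lambda\in(0,1)$ with $\lambda\rho^2<c$. Extend $h_j$ to a random history $h'_j$ by letting the opponent play $q$ for $\lfloor\lambda|h_j|/(1-\lambda)\rfloor$ stages. By the weak law for martingale differences, with probability tending to one,
$$\|\bar R(h'_j)-x\|^2\le\|b-x\|^2-\lambda c.$$
Here we used that $(1-\lambda)b+\lambda r(p,q)$ has squared distance at most $\|b-x\|^2-2\lambda c+\lambda^2\rho^2$ from $x$, for every $p$.

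Also, $\mathbb E\,V(h'_j)\le V(h_j)\to0$. We can thus select realizations of $h'_j$ that satisfy the displayed inequality and have $V(h'_j)\to0$. Any limit point of their average rewards belongs to $B_\epsilon$ and is closer to $x$ than $b$. This contradiction proves the claim.

Finally, any Hausdorff limit point of $B_\epsilon$ as $\epsilon\to0$ is a B-set for $Q$ contained in $S$. □
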